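# The Precision Cost of Exact Orthonormality on the Stiefel Manifold via Siegel's Formula and Hecke Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization on the Stiefel manifold is meant to keep parameter matrices exactly orthonormal, but the matrices are stored with finitely many bits. Ordinary rounding reaches accuracy $\varepsilon$ with about $\log_2(1/\varepsilon)$ bits per entry and generally violates the constraint. We study how many bits an *exactly* orthonormal approximation needs, for a fixed size $n\times p$ and $\varepsilon\to0$. We prove two results. (1) If $n\ge4p+3$, a uniformly random point needs $\frac{2n-p-1}{2(n-p-1)}\log_2(1/\varepsilon)$ bits, up to an additive error with exponential tails. (2) If $n\ge16$ is divisible by 8 and $p\ge n/2$, we determine the leading constant for almost every point up to $O(1/n)$, using Arthur's classification of automorphic representations. For orthogonal matrices of these sizes it is $2+O(1/n)$. For the same $n$, we also give upper and lower bounds for the remaining shapes and for the worst case. The results concern existence and do not provide a fast rounding algorithm.

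## 1 Introduction

Orthonormality constraints are used to stabilize the training of convolutional and recurrent networks. Li, Li and Todorovic (2020) aim to enforce them exactly, through an iterative Cayley transform. Their measurements show a remaining defect of order $10^{-5}$, even with the closed-form transform. A better retraction alone cannot remove such a defect, because its output must still be rounded.

This raises a question that applies to every optimizer. Only finitely many points of the Stiefel manifold have $b$-bit entries, and a method that stores exactly feasible iterates in this format must stay among them. How finely do these points cover the manifold?

Our first contribution is a sharp answer for tall matrices, $n\ge4p+3$. For a typical target, exactness multiplies the word length by
$$1+\frac{p+1}{2(n-p-1)},$$
up to an additive term that stays bounded in probability as $\varepsilon\to0$. For a wide $3\times3$ convolution with equally many input and output channels, the factor is close to $17/16$.

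Our second contribution treats $p\ge n/2$, for $n\ge16$ divisible by 8, and relies on Arthur's classification. We show that the lower bound obtained by counting is again correct, now up to $O(1/n)$. In particular, exactness asymptotically doubles the word length of a typical large orthogonal matrix. Earlier spectral estimates for orthogonal groups lose a factor proportional to $n$.

For $(n-3)/4<p<n/2$, and for worst-case targets, our upper and lower bounds do not match in general.

## 2 Related Work

The relevant literature falls into two groups.

**Numerical orthonormality.** Wen and Yin (2013) and Li et al. (2020) use the Cayley transform to preserve the constraint. Ablin and Peyré (2022) observe that retractions accumulate rounding errors, and allow infeasible iterates instead. Zhao et al. (2026) analyze the defect of truncated Cayley maps. These works control the size of the defect, whereas we require it to be zero.

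**Rational approximation.** Schmutz (2008) gives explicit rational approximations of orthogonal matrices. Ghosh, Gorodnik and Nevo (2013) treat prime-power denominators by a spectral gap. On orthogonal groups, their exponent exceeds the counting bound by a factor of order $n$. For spheres, the case $p=1$, sharp exponents were obtained by Sardari (2019).

The closest analogue of our second theorem is due to Jana and Kamber (2022). They come within a factor $1+O(1/n)$ of the optimal exponent on $\mathrm{SL}_n(\mathbb R)/\mathrm{SO}(n)$ for almost every base point. They also note that special base points can behave differently, and our problem forces a special one, the coordinate frame. Dalal, Evra and Parzanchevski (2026) and their companion paper treat unitary groups of sizes 4 and 8.

Two strategies below are borrowed. Counting close pairs with Siegel's formula is the idea of Linnik's basic lemma (see Ellenberg, Michel and Venkatesh, 2013). Offsetting large Hecke eigenvalues by their rarity is the density principle of Sarnak and Xue (1991).

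## 3 Preliminary

### 3.1 Stiefel Manifold

Let $\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$, with the Frobenius norm and the $O(n)$-invariant probability measure $\sigma$. Its dimension is
$$d=np-p(p+1)/2.$$
Logarithms are in base 2. Constants, including those in $\lesssim$ and $\asymp$, may depend on $n$ and $p$. All balls of radius $\varepsilon\le1$ have the same measure, which is $\asymp\varepsilon^d$.

### 3.2 Word Length

**Definition 1. Exactly feasible points:** $\mathcal D_b$ is the set of $V\in\mathrm{St}(n,p)$ for which $2^bV$ is an integer matrix.

**Definition 2. Word length:** $b_\varepsilon(X)$ is the least $b\ge0$ such that some $V\in\mathcal D_b$ satisfies $\|V-X\|\le\varepsilon$.

**Definition 3. Counting exponent:** With $p'=\min(p,\lfloor n/2\rfloor)$, put
$$a=p'(n-p'-1),\qquad \kappa=d/a.$$

In the cases we treat, $|\mathcal D_b|\le2^{(a+o(1))b}$. Hence a typical target needs at least $(\kappa-o(1))\log(1/\varepsilon)$ bits. The difficulty is to show that the points of $\mathcal D_b$ do not cluster.

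## 4 Constructions

### 4.1 Tall Matrices

We start from $\mathcal D_b$ at the critical radius $2^{-b/\kappa}$. On average, each point has a bounded number of neighbors at this distance, so the corresponding balls cover a fixed fraction of the manifold. Multiplying by short products of fixed dyadic rotations then covers almost all of it, at the cost of a few more bits.

### 4.2 General Shapes

We start from the lattice $L=E_8^{n/8}$ and use a Hecke operator to average over lattices contained in $2^{-b}L$. Whenever one of them is a rotation $\gamma L$, the first $p$ columns of $\gamma$ lie in $\mathcal D_{b+2}$.

This operator has some large eigenvalues, which cause the loss in the spectral gap method. They occur only in representations of $\mathrm{SO}(n)$ whose highest weight has many zero or repeated entries. We show that these representations are small enough to compensate.

## 5 Precision Analysis

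**Theorem 1.** *Let $n\ge4p+3$, so that $\kappa=\frac{2n-p-1}{2(n-p-1)}$. There are $C,c>0$, depending only on $n$ and $p$, such that for all $\varepsilon\in(0,1)$ and $t\ge0$,*
$$\sigma\{X:\ |b_\varepsilon(X)-\kappa\log(1/\varepsilon)|\ge t\}\le C2^{-ct}.$$
*Consequently, almost every $X$ satisfies $b_\varepsilon(X)=\kappa\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

The next theorem uses Arthur's classification, in the form stated as (F4) in Appendix A. It inherits the foundational inputs of that work, including the twisted weighted fundamental lemma. Theorem 1 does not use the classification, and neither theorem uses the Ramanujan conjecture.

**Theorem 2.** *Let $n\ge16$ be divisible by 8, let $1\le p\le n$, and put*
$$\bar\kappa=\frac{20}{n-10}+\begin{cases}\kappa,&p\ge n/2,\\ 1+p/n,&p<n/2.\end{cases}$$
*Given (F4), the following hold as $\varepsilon\to0$.*

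*(a) For almost every $X$,*
$$\kappa-o(1)\le\frac{b_\varepsilon(X)}{\log(1/\varepsilon)}\le\bar\kappa+o(1).$$

*(b) In the worst case,*
$$\max(2,\kappa)-o(1)\le\frac{\max_Xb_\varepsilon(X)}{\log(1/\varepsilon)}\le2\bar\kappa+o(1).$$

For $p=n$ we have $\kappa=2+2/(n-2)$. If $n\to\infty$ and $p/n\to x$, then
$$\kappa\longrightarrow\begin{cases}(2-x)/(2-2x),&x\le1/2,\\ 2x(2-x),&x\ge1/2.\end{cases}$$
In the unresolved range $1/4\le x<1/2$, the two limiting bounds in (a) differ by less than $0.09$. When $x=0$, the typical factor tends to 1 and the worst-case factor tends to 2.

Both proofs are in the appendix.

## 6 Examples

Table 1 evaluates the theorems for two convolutional layers, reshaped as in Li et al. (2020), and for a real square transition matrix.

**Table 1.** Coefficient of $\log(1/\varepsilon)$ in the word length. Ordinary rounding has coefficient 1.

| Layer | $(n,p)$ | Typical target | Worst target |
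|---|---|---|---|
| $3\times3$, $512\to512$ channels | $(4608,512)$ | $1.0626\ldots$ | $[2,\ 2.24]$ |
| $3\times3$, $256\to512$ channels | $(2304,512)$ | $1.1432\ldots$ | $[2,\ 2.47]$ |
| Square transition matrix | $(512,512)$ | $[2.003,\ 2.044]$ | $[2.003,\ 4.09]$ |

These coefficients are asymptotic. We do not control how the additive terms depend on the dimension, so the table makes no prediction for a particular hardware format.

The theorems also describe the best accuracy available to an exactly feasible optimizer. Take $f(V)=\|V-X\|^2$ and $n\ge4p+3$. By Theorem 1, for almost every $X$, the minimum of $f$ over $\mathcal D_b$ is $2^{-2b/\kappa+O(\log b)}$.

## 7 Conclusion

For $n\ge4p+3$, we determined the word length needed for exact orthonormality up to an additive term that is bounded in probability. For $p\ge n/2$ and $n\ge16$ divisible by 8, we used Arthur's classification to determine its typical leading constant up to $O(1/n)$. Three questions remain: the exact constant for intermediate shapes, the exact worst-case constant, and whether a fast algorithm can attain these bounds.

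## A Preliminary

This appendix states the results we cite and derives two counting lemmas.

### A.1 Integer Frames

For a positive definite integer $k\times k$ matrix $T$, let $r(T)=\#\{A\in\mathbb Z^{n\times k}:A^\top A=T\}$. A $k$-tuple of lattice vectors is *primitive* if it extends to a basis.

**(F1) Siegel's formula** (Kitaoka, 1993, Ch. 6). Let $\Lambda_i$ represent the finitely many classes in the genus of $\mathbb Z^n$. Let $r^*(\Lambda_i,T)$ count the primitive tuples in $\Lambda_i$ with Gram matrix $T$. For $k\le n-3$,
$$\sum_i\omega_i\,r^*(\Lambda_i,T)=c_{n,k}(\det T)^{(n-k-1)/2}\prod_{\ell\text{ prime}}\alpha_\ell(T).$$
Here $c_{n,k}>0$, the weights $\omega_i>0$ do not depend on $T$ and sum to 1, and
$$\alpha_\ell(T)=\lim_{v\to\infty}\frac{\#\{A\bmod\ell^v:\ A^\top A\equiv T,\ \operatorname{rank}(A\bmod\ell)=k\}}{\ell^{v(nk-k(k+1)/2)}}.$$

**(F2) Strong approximation and spectral gap** (O'Meara, 1963, §§102–104; Margulis, 1980; Sullivan, 1981). Over $\mathbb Q_2$, the sum of $n$ squares has Witt index at least $(n-4)/2$. For $n\ge5$, every $\Lambda_i$ can be chosen inside $2^{-c_0}\mathbb Z^n$, for some integer $c_0=c_0(n)$.

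For $n\ge7$, the group $\mathrm{SO}(n,\mathbb Z[1/2])$ is dense in $\mathrm{SO}(n)$. It has property (T), being a lattice in a simple 2-adic group of rank at least two. Hence it contains a finite symmetric set $\Sigma$ whose averaging operator has norm $\theta<1$ on the mean-zero functions in $L^2(\mathrm{SO}(n))$.

The following lemma is classical in substance. We include the proof because uniformity in $T$ is essential.

**Lemma 1.** *If $n\ge2k+3$, then $r(T)\lesssim(\det T)^{(n-k-1)/2}$ for all $T$, and $r(4^bI_k)\asymp2^{bk(n-k-1)}$.*

*Proof.* For odd $\ell$, Hensel's lemma lets us compute $\alpha_\ell$ with $v=1$. Choose the columns of $A$ in order. The $i$th column lies in an affine space of dimension $n-i+1$, and satisfies one equation whose quadratic part has rank at least $n-2(i-1)\ge5$. By Gauss sums there are $\ell^{n-i}(1+\eta)$ solutions, with $|\eta|\le\ell^{-3/2}$. At most $\ell^{i-1}\le\ell^{n-i-4}$ of them lie in the span of the previous columns. Therefore $\prod_{\ell\text{ odd}}\alpha_\ell(T)\asymp1$, uniformly in $T$.

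For $\ell=2$ and primitive $A$, the differential $B\mapsto A^\top B+B^\top A$ maps onto the symmetric matrices with even diagonal. By Hensel's lemma, $\alpha_2(T)$ depends only on $T\bmod8$, so it is bounded. It is positive when $T\equiv0\pmod8$, because the Witt index over $\mathbb Q_2$ is at least $k$.

Now (F1) gives $r^*(\mathbb Z^n,T)\lesssim(\det T)^{(n-k-1)/2}$. An arbitrary solution spans a sublattice of some index $j$ in a primitive lattice of determinant $\det T/j^2$. Let $s_k(j)$ be the number of overlattices of $\mathbb Z^k$ of index $j$. The upper bound follows from
$$\sum_js_k(j)\,j^{-(n-k-1)}=\prod_{i=0}^{k-1}\zeta(n-k-1-i)<\infty.$$

For $b\ge2$, (F1) also shows that some $\Lambda_i$ contains $\gtrsim2^{bk(n-k-1)}$ tuples with Gram matrix $4^bI$. Multiplying them by $2^{c_0}$ gives the lower bound for $r(4^{b+c_0}I)$. The finitely many remaining values are covered by $r(4^bI)\ge1$. ∎

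### A.2 Even Unimodular Lattices

Let $n=2N$ be divisible by 8. Take $L=E_8^{n/8}$ in the usual coordinates, so that
$$2\mathbb Z^n\subset L\subset\tfrac12\mathbb Z^n.\tag{1}$$
The group $G=\mathrm{SO}(L)$ is compact over $\mathbb R$ and split over every $\mathbb Z_\ell$. The set $\mathcal X$ of even unimodular lattices in $\mathbb R^n$ is identified with $G(\mathbb Q)\backslash G(\mathbb A)/G(\widehat{\mathbb Z})$. It is a finite union of $\mathrm{SO}(n)$-orbits, each of positive measure for the invariant probability measure.

The irreducible representations $V_\mu$ of $\mathrm{SO}(n)$ are indexed by integers $\mu_1\ge\dots\ge\mu_{N-1}\ge|\mu_N|$. Put
$$w_j=|\mu_j|+N-j.$$
These are distinct nonnegative integers. The $V_\mu$-isotypic subspace of $L^2(\mathcal X)$ has an orthonormal basis of Hecke eigenfunctions. At each prime, such a function has a Satake parameter with eigenvalues $z_1^{\pm1},\dots,z_N^{\pm1}$.

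**(F3) Hecke operators at 2** (Macdonald, 1971). The double cosets of $G(\mathbb Z_2)$ in $G(\mathbb Q_2)$ are indexed by integers $\lambda_1\ge\dots\ge\lambda_{N-1}\ge|\lambda_N|$, with elementary divisors $2^{\pm\lambda_j}$. The double coset $\lambda$ contains $\lesssim2^{2\sum_j(N-j)\lambda_j}$ single cosets.

Let $T_b$ be the averaging operator for $\lambda=(b,\dots,b)$, and let $q=2^b$. Thus $T_bF(\Lambda)$ is an average of values $F(\Lambda')$ with $q\Lambda'\subset\Lambda$. On an eigenfunction with Satake eigenvalues $z_j^{\pm1}$ at 2, the eigenvalue $\tau$ of $T_b$ satisfies
$$|\tau|^2\lesssim(1+b)^Cq^{-N(N-1)+S},\qquad S=2\sum_{j=1}^N\big|\log|z_j|\big|.\tag{2}$$

**(F4) Classification** (Arthur, 2013; Taïbi, 2019, Theorem 4.0.1; for level one, see Chenevier and Lannes, 2019, §6.4 and Ch. 8). Each Hecke eigenfunction has a parameter $\boxplus_i\pi_i[d_i]$. Here $\pi_i$ is a self-dual, everywhere unramified cuspidal representation of $\mathrm{GL}_{n_i}$ over $\mathbb Q$, and $\sum_in_id_i=n$. Write
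$$I_u=\{\tfrac{u-1}2,\tfrac{u-3}2,\dots,-\tfrac{u-1}2\}.$$
Then, as multisets:

- the numbers $\pm w_j$ are the numbers $\alpha+s$, where $\alpha$ runs over the infinitesimal character of $\pi_i$ and $s\in I_{d_i}$;
- the Satake eigenvalues at a prime $\ell$ are the numbers $z\ell^s$, where $z$ runs over those of $\pi_i$ and $s\in I_{d_i}$.

By self-duality, for each $i$, both the $n_i$ numbers $\alpha$ and the $n_i$ numbers $\log|z|$ are symmetric about zero. At $\ell=2$ we have $|\log|z||<1/2$ (Jacquet and Shalika, 1981).

**Lemma 2.** *If $8\mid n$, then $|\mathcal D_b|\lesssim(1+b)^N2^{ab}$ for every $p$.*

*Proof.* For $p\le N-2$ this follows from Lemma 1. Otherwise $a=N(N-1)$.

Let $V\in\mathcal D_b$ and $q=2^b$. The lattice $2V\mathbb Z^p+2q\mathbb Z^n$ is even, so it lies in a maximal even lattice $M\subset\mathbb Q^n$. Maximal lattices form one genus (O'Meara, 1963, 91:2), and hence $M$ is even unimodular.

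The lattice $M$ agrees with $L$ at odd primes and contains $4qL$. By (F3), there are $\lesssim(1+b)^Nq^{N(N-1)}$ such lattices. Each contains a bounded number of vectors of length 2, and so arises from a bounded number of matrices $V$. ∎

## B Proof of Theorem 1

Throughout, $n\ge4p+3$ and $q=2^b$. Lemma 1 gives $|\mathcal D_b|\asymp q^a$.

**Lemma 3.** *The number of pairs $V,V'\in\mathcal D_b$ with $\|V-V'\|\le2q^{-1/\kappa}$ is $\lesssim q^a$.*

*Proof.* Put $Y=qV$, $Z=q(V'-V)$ and
$$h=2q^{1-1/\kappa}=2q^{(p+1)/(2n-p-1)}.$$
Then $Y$ and $Z$ are integer matrices, $\|Z\|\le h\le2q$, and
$$Y^\top Y=q^2I,\qquad Y^\top Z+Z^\top Y+Z^\top Z=0.\tag{3}$$
Pairs with $Z=0$ contribute $\lesssim q^a$. Fix the rank $r\in\{1,\dots,p\}$ of $Z$.

*Factoring $Z$.* Choose a reduced basis $c_1,\dots,c_r$ of the lattice of integer vectors in the row space of $Z$. Let $C$ have these rows, and put $\Delta=\prod_i\|c_i\|$. Since the basis is reduced, $\Delta$ is comparable to the covolume. Cramer's rule then gives
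$$x=\sum_ix_ic_i\quad\Longrightarrow\quad|x_i|\lesssim\|x\|/\|c_i\|.\tag{4}$$
Therefore $Z=WC$, where $W\in\mathbb Z^{n\times r}$ has independent columns $W_i$ with $\|W_i\|\lesssim h/\|c_i\|$. In particular, $\|c_i\|\lesssim h$.

If $Cx=0$, then (3) gives $C^\top W^\top Yx=0$, so $W^\top Yx=0$. The rows of $W^\top Y$ are thus integer vectors in the row space of $C$. Hence $W^\top Y=JC$ for an integer $r\times r$ matrix $J$, and (3) becomes
$$J+J^\top=-W^\top W.$$
It follows that $C$ and $J$ determine the Gram matrix of $(Y,W)$.

*Counting $J$.* The $i$th row of $W^\top Y$ has length at most $q\|W_i\|$. By (4) and the last equation,
$$|J_{ij}|\lesssim\frac{qh}{\|c_i\|\|c_j\|},\qquad |J_{ij}+J_{ji}|\lesssim\frac{h^2}{\|c_i\|\|c_j\|}.$$
Both right-hand sides are $\gtrsim1$. The matrix $J$ is determined by $J+J^\top$ and its strictly upper triangular entries. For a given $C$, the number of choices is therefore
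$$\lesssim h^{r(r+1)}(qh)^{r(r-1)/2}\Delta^{-2r}.\tag{5}$$

*Counting $(Y,W)$.* Fix $C$ and $J$. The columns of $(Y,W)$ generate a lattice $M$, which is determined up to isometry together with these generators. Its rank is $k=p+r-u\le2p$ for some $u\ge0$. Each choice of $(Y,W)$ is an isometric embedding of $M$ into $\mathbb Z^n$. Since $n\ge2k+3$, Lemma 1 bounds their number by a constant times $\operatorname{covol}(M)^{n-k-1}$.

The columns of $W$, together with a suitable choice of $p-u$ columns of $Y$, generate a sublattice of finite index in $M$. By Hadamard's inequality,
$$\operatorname{covol}(M)\lesssim q^{p-u}\Omega,\qquad\text{where }\Omega=h^r/\Delta\lesssim q^r.$$
With $s=n-p-r-1$, the number of embeddings is
$$\lesssim(q^{p-u}\Omega)^{s+u}=(q^p\Omega)^s\,(q^{p-u-s}\Omega)^u\lesssim(q^p\Omega)^s.\tag{6}$$
The last step uses $p+r-s=2p+2r+1-n<0$.

*Summation.* Multiply (5) and (6), and use $ps=a-pr$. The pairs of rank $r$ number
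$$\lesssim q^a\left(h^{\,n-p+(r-1)/2}\,q^{-p+(r-1)/2}\right)^r\ \sum_C\Delta^{-(n-p+r-1)}.$$
The sum over $C$ is at most $\big(\sum_{0\ne c\in\mathbb Z^p}\|c\|^{-(n-p+r-1)}\big)^r$, which is finite because $n-p+r-1>p$. The expression in parentheses increases with $r$. At $r=p$ it equals $h^{(2n-p-1)/2}q^{-(p+1)/2}$, which is constant by the choice of $h$. ∎

**Lower tail.** We have
$$\sigma\{b_\varepsilon\le b\}\lesssim|\mathcal D_b|\,\varepsilon^d\lesssim2^{ab}\varepsilon^d.$$
For $b\le\kappa\log(1/\varepsilon)-t$, the right side is at most $2^{-at}$.

**Upper tail.** Let $b=\lceil\kappa\log(1/\varepsilon)\rceil$. Consider the balls of radius $q^{-1/\kappa}\le\varepsilon$ centered at the points of $\mathcal D_b$. Each has measure $v\asymp q^{-a}$. Let $\mathcal S$ be their union, and let $\Phi$ be the sum of their indicator functions.

Then $\int\Phi\asymp1$, while Lemma 3 gives $\int\Phi^2\lesssim q^av\lesssim1$. By Cauchy–Schwarz, $\sigma(\mathcal S)\gtrsim1$.

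Let $P$ be the averaging operator of the set $\Sigma$ in (F2). Since $\mathrm{SO}(n)$ acts transitively on $\mathrm{St}(n,p)$,
$$\|P^j1_{\mathcal S}-\sigma(\mathcal S)\|_2^2\le\theta^{2j}.$$
The function $P^j1_{\mathcal S}$ vanishes outside $\Sigma^j\mathcal S$. The complement of this set therefore has measure at most $\theta^{2j}/\sigma(\mathcal S)^2$.

Choose $b_1\ge1$ so that $2^{b_1}\Sigma$ consists of integer matrices. Every point of $\Sigma^j\mathcal S$ is within $\varepsilon$ of $\mathcal D_{b+jb_1}$. Thus
$$\sigma\{b_\varepsilon>b+jb_1\}\lesssim\theta^{2j},$$
which proves the upper tail.

Finally, apply the Borel–Cantelli lemma with $\varepsilon=2^{-j}$ and $t=(2/c)\log j$. Since $b_\varepsilon$ is monotone in $\varepsilon$, this gives the almost-everywhere statement. ∎

## C Proof of Theorem 2

We use the notation of A.2, with $N\ge8$ and $m=n-p$. Let $X_0$ consist of the first $p$ coordinate vectors, and let $H\cong\mathrm{SO}(m)$ be its stabilizer. It suffices to treat targets $X=UX_0$ with $U\in\mathrm{SO}(n)$. When $p=n$, the other component is reached by negating a column.

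### C.1 Lower Bounds

By Lemma 2, $\sigma\{b_\varepsilon\le b\}\lesssim(1+b)^N2^{ab}\varepsilon^d$. For any fixed $\delta>0$, this is summable along $\varepsilon=2^{-j}$ and $b=\lfloor(\kappa-\delta)j\rfloor$. The Borel–Cantelli lemma gives the lower bound $\kappa$ in (a), and hence in (b).

For the lower bound 2, choose $X$ whose first column is at distance $2\varepsilon$ from the coordinate vector $e_1$. Suppose $V\in\mathcal D_b$ is within $\varepsilon$ of $X$. Its first column $v$ differs from $e_1$, so
$$2^{1-b}\le2(1-v_1)=\|v-e_1\|^2\le9\varepsilon^2.$$
Thus $b\ge2\log(1/\varepsilon)-3$.

### C.2 Eigenvalues in Terms of the Highest Weight

For $\mu\ne0$, let $g$ be the number of nonzero entries of $\mu$, and define
$$e=\#\{i<j\le g:\ |\mu_i|=|\mu_j|\},\qquad A_g=g(n-g-1).$$
Note that $A_g=N(N-1)-(N-g)(N-g-1)$.

**Lemma 4.** *On the $V_\mu$-isotypic subspace with $\mu\ne0$,*
$$\|T_b\|^2\lesssim(1+b)^Cq^{-(A_g-e-g-1)}.$$
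*On the mean-zero functions of weight $\mu=0$, we have $\|T_b\|^2\lesssim(1+b)^Cq^{-1}$.*

*Proof.* We bound the quantity $S$ in (2) for each eigenfunction. In (F4), group the numbers $\alpha$ of each $\pi_i$ into $\lfloor n_i/2\rfloor$ opposite pairs, leaving one zero when $n_i$ is odd. Do the same for the numbers $\log|z|$.

An unpaired zero contributes the string $I_{d_i}$ to $\{\pm w_j\}$. This string consists of integers, so it has odd length and contains 0. Since $n$ is even, the number of such strings is even. In $\{\pm w_j\}$, the value 0 occurs at most twice and the value 1 at most once. So either there are no such strings, in which case we set $t=0$, or there are exactly two, $I_1$ and $I_{2t-1}$. They account for the values $0,\dots,t-1$ among the $w_j$, and contribute $t(t-1)$ to $S$.

A pair $\pm\alpha$ with $\alpha\ge0$ contributes the strings $\pm(\alpha+I_u)$, where $u=d_i$. The string $\alpha+I_u$ has no negative element. Otherwise it would contain both $-1$ and $1$, and the value 1 would occur twice in total. It is therefore a run of $u$ consecutive integers among the $w_j$. A matching pair $\pm x$ of numbers $\log|z|$ has $|x|<1/2$, and its contribution to $S$ is
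$$2\sum_{s\in I_u}|x+s|\le\frac{u^2+1}2\le\frac{u(u+1)}2.$$

We have partitioned $\{w_j\}$ into $\{0,\dots,t-1\}$ and runs of consecutive integers, with
$$S\le t(t-1)+\sum_{\text{runs}}\frac{u(u+1)}2.\tag{7}$$
The function $u(u+1)/2$ is superadditive, so merging runs can only increase this bound.

Suppose $\mu\ne0$, and put $k=N-g$. The $w_j$ include $0,\dots,k-1$ and omit $k$. The $g$ values above $k$ form maximal runs, which correspond to the blocks of equal entries $|\mu_j|$. A block of size $f$ contributes at most $\binom f2+f$ to (7), so these values contribute at most $e+g$ in total. The values below $k$ contribute at most
$$t(t-1)+\frac{(k-t)(k-t+1)}2\le k(k-1)+1.$$
This inequality follows from convexity in $t\in[0,k]$, by checking the two endpoints. Hence $S\le N(N-1)-A_g+e+g+1$, and (2) gives the first claim.

Suppose $\mu=0$. If $t\le N-1$, the same convexity argument gives
$$S\le\max\{N(N+1)/2,\ (N-1)(N-2)+1\}\le N(N-1)-1.$$
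If $t=N$, the parameter is $1[n-1]\boxplus1[1]$. The function then has the same Hecke eigenvalues as the constant function at every prime. The Hecke correspondences connect all the orbits in $\mathcal X$, so the maximum principle shows that the function is constant. ∎

### C.3 Dimensions

The space $V_\mu^H$ of $H$-fixed vectors is zero unless $g\le p$. For $1\le g\le\min(p,N)$, define
$$B_g=\sum_{s=m}^{n-1}\min\big(g,\ s-m,\ \lfloor s/2\rfloor\big).$$

**Lemma 5.** *If $\mu\ne0$ and $V_\mu^H\ne0$, then*
$$\dim V_\mu\lesssim\mu_1^{A_g-e},\qquad\dim V_\mu^H\lesssim\mu_1^{B_g-e}.$$
*Moreover, $A_g-e-g-1\ge1$ and*
$$A_g+B_g-2e+g\le\bar\kappa\,(A_g-e-g-1).\tag{8}$$

*Proof.* Weyl's formula gives $\dim V_\mu\asymp\prod_{i<j}(w_i-w_j)(w_i+w_j)$. The factors with $i>g$ are bounded. There are $A_g$ other factors, each $\lesssim\mu_1$, and $e$ of them are bounded. This proves the first estimate.

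By the branching rule, $\dim V_\mu^H$ counts the interlacing sequences of highest weights for $\mathrm{SO}(n-1),\dots,\mathrm{SO}(m)$ that start below $\mu$ and end at zero. The row for $\mathrm{SO}(s)$ has $\lfloor s/2\rfloor$ entries. Interlacing forces its $i$th entry to vanish if $i>g$ or $i>s-m$. This leaves $B_g$ positions, each with $\lesssim\mu_1$ possible values.

A block of $f$ equal nonzero entries $|\mu_j|$ forces a triangle of $\binom f2$ entries below it to take the same value. These entries are nonzero, so they are among the $B_g$ positions. This proves the second estimate.

Next we bound $\beta=\max_gB_g/A_g$. Since $\sum_{s=0}^{n-1}\min(g,\lfloor s/2\rfloor)=A_g$, we have $\beta\le1$. Dropping $\lfloor s/2\rfloor$ from the definition of $B_g$ gives $B_g\le gp-g(g+1)/2$, that is,
$$\frac{B_g}{A_g}\le\frac12+\frac{2p-n}{2(n-g-1)}.\tag{9}$$
If $p<N$, this yields $\beta\le p/n$.

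If $p\ge N$, direct summation gives $B_g=A_g-\binom m2$ for $g\ge m$. For $1\le g\le m$, the right side of (9) is nondecreasing in $g$, and equality holds at $g=m$. Since $A_g\le N(N-1)=a$, it follows that
$$1+\beta\le2-\frac1a\binom m2=\frac{d-N}a<\kappa.$$
In both cases, $1+\beta\le\bar\kappa-20/(n-10)$.

Finally, put $D=A_g-e$. From $e\le\binom g2$ and $g\le n/2$ we get $D\ge g(n-2)/4$. Hence
$$D-g-1\ge D-2g\ge g(n-10)/4\ge1.$$
Using $\beta\le1$, we conclude that
$$\frac{A_g+B_g-2e+g}{D-g-1}\le\frac{(1+\beta)D+g}{D-2g}\le1+\beta+\frac{5g}{D-2g}\le\bar\kappa.\qquad∎$$

### C.4 Upper Bounds

Let $\phi$ be a smooth probability density on $\mathrm{SO}(n)$ supported in $\|R-I\|\le\varepsilon$, obtained by rescaling a fixed bump function. Integration by parts with the Laplacian gives, for every fixed $j$,
$$\|\widehat\phi(\mu)\|_{\rm op}\lesssim_j(1+\varepsilon\mu_1)^{-j}.$$

For a rotation $\Lambda$ of $L$, let $F_\Lambda$ be the density on $\mathcal X$ of the random lattice $QR\Lambda$. Here $Q$ is uniform in $H$, and $R$ is independent of $Q$ with density $\phi$. The stabilizer of $\Lambda$ is finite, and its orbit has fixed positive measure. By the Plancherel formula, the $V_\mu$-component of $F_\Lambda$ satisfies
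$$\|(F_\Lambda)_\mu\|_2^2\lesssim_j\dim V_\mu\cdot\dim V_\mu^H\cdot(1+\varepsilon\mu_1)^{-j},\tag{10}$$
uniformly in $\Lambda$.

Fix one of the finitely many pairs $(g,e)$ that occur. There are $\lesssim K^g$ corresponding weights with $\mu_1\le K$. By Lemma 5, for large $j$, the right side of (10) summed over all weights with this pair is
$$\lesssim\varepsilon^{-(A_g+B_g-2e+g)}\le\varepsilon^{-\bar\kappa E},\qquad E=A_g-e-g-1\ge1.\tag{11}$$

These functions detect exactly feasible points, in the following sense:
$$T_bF_L(U^{-1}L)>0\quad\Longrightarrow\quad b_\varepsilon(UX_0)\le b+2.\tag{12}$$
Indeed, positivity provides $Q\in H$ and a rotation $R$ with $\|R-I\|\le\varepsilon$ and $qQRL\subset U^{-1}L$. Then $\gamma=UQR$ is orthogonal and $q\gamma L\subset L$. By (1), $4q\gamma$ is an integer matrix. Since $QX_0=X_0$, we also have $\|\gamma X_0-UX_0\|\le\varepsilon$.

**Part (a).** Fix $\delta\in(0,1)$ and take $b=\lceil(\bar\kappa+\delta)\log(1/\varepsilon)\rceil$. Lemma 4, together with (10) and (11), gives
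$$\|T_bF_L-1\|_2^2\lesssim(1+b)^C\Big(q^{-1}+\sum_{(g,e)}(\varepsilon^{-\bar\kappa}/q)^E\Big)\lesssim_\delta\varepsilon^{\delta/2}.$$
By (12), $T_bF_L$ vanishes at $U^{-1}L$ whenever $b_\varepsilon(UX_0)>b+2$. The orbit of $L$ has fixed positive measure, so
$$\sigma\{b_\varepsilon>b+2\}\lesssim_\delta\varepsilon^{\delta/2}.$$
Apply the Borel–Cantelli lemma along $\varepsilon=2^{-j}$, use monotonicity in $\varepsilon$, and let $\delta\to0$ along a sequence. This proves (a).

**Part (b).** Take $b=\lceil2(\bar\kappa+\delta)\log(1/\varepsilon)\rceil$ and any $U\in\mathrm{SO}(n)$. Apply Cauchy–Schwarz in each isotypic subspace, using (10) for both $F_L$ and $F_{U^{-1}L}$. We obtain
$$\big|\langle T_bF_L,F_{U^{-1}L}\rangle-1\big|\lesssim(1+b)^C\Big(q^{-1/2}+\sum_{(g,e)}(\varepsilon^{-\bar\kappa}/\sqrt q)^E\Big).$$
The right side tends to zero, uniformly in $U$. For small $\varepsilon$, the function $T_bF_L$ is therefore positive at some lattice $QRU^{-1}L$ with $Q\in H$ and $\|R-I\|\le\varepsilon$.

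By (12), the point $UR^{-1}Q^{-1}X_0=UR^{-1}X_0$ is within $\varepsilon$ of $\mathcal D_{b+2}$. It is also within $\varepsilon$ of $UX_0$. Hence $b_{2\varepsilon}(UX_0)\le b+2$ for every $U$. Letting $\delta\to0$ proves (b). ∎
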